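# THE BEST NOISE FOR SPARSE DICTIONARY LEARNING FROM 1-BIT DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The magnitudes in a sparse dictionary model survive 1-bit quantization at threshold zero only because noise precedes the quantizer. We ask which noise is best. Existing bounds on the per-element squared error are of order $\rho$, the number of degrees of freedom per entry. For random, possibly overcomplete dictionaries, and over a polynomial range of sparsity levels, we show that unobserved $\pm1$ noise reduces the error to $\rho^2$ up to logarithmic factors, and that no noise distribution does better. More generally, under two regularity conditions, noise of correlation dimension $\beta$ gives the optimal error $\rho^{2/(1+\beta)}$. The upper bounds hold for all entries simultaneously and are attained in polynomial time.

*Index Terms*— Sparse dictionary learning, 1-bit quantization, dithering, non-regular estimation

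## 1. INTRODUCTION

We consider the estimation of an $m\times n$ matrix $\mathbf X=\mathbf{DA}$, where the dictionary $\mathbf D$ has $p$ columns (atoms) and each column of $\mathbf A$ has $k$ nonzero entries. Both factors are unknown, and we see only the signs of $X_{ij}-W_{ij}$, where the $W_{ij}$ are unobserved noise variables. Haupt, Sidiropoulos and Giannakis [1] showed that penalized maximum likelihood attains, up to a logarithm, the per-element squared error
$$\rho=\frac{mp+nk}{mn}=\frac pn+\frac km .$$
The noise distribution enters their bound only through constants. Can it also change the *rate*, and if so, which noise gives the best one?

We show that it can. For random factors, the rate is governed by the probability that two independent noise values nearly coincide. Every exponent between $\rho$ and $\rho^2$ occurs, and a fair coin attains the best possible one.

The rate $\rho$ was extended to incomplete observations in [2], and a worst-case lower bound of that order was proved in [3] for noise with a bounded density. For low-rank models, the effect of the noise *level* is studied in [4, 5], and row-wise refinement guarantees appear in [6]. Dictionaries and signal sets are learned from signs in [7, 8]. To our knowledge, no earlier result estimates $\mathbf X$ in the model of [1] faster than the parametric rate.

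Dither design is a classical subject for a scalar parameter [9]. It is also well known that singularities accelerate estimation [10], and that consistent reconstruction squares the error rate when the measurement vectors are known [11, 12]. In our problem, however, each factor supplies the measurement vectors for the other, so their errors could sustain one another. This does happen. If $k=1$ and $W=\pm1$, then replacing every entry $y$ of both factors by $\operatorname{sign}(y)|y|^s$, for any $s>0$, changes no bit. Our main technical step shows that, for larger $k$, the error passed from the columns to the rows is almost entirely a harmless rescaling of the atoms.

Several ingredients of our analysis are borrowed. The initialization adapts the overlapping clustering of Arora, Ge and Moitra [13]. We alternate on fresh samples as in [13, 14], use a smoothed score in the spirit of [15], and shrink a band around the decision boundary as in [16]. Averages over supports are controlled by Hoeffding's blocking argument [17].

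Section 2 specifies the model, and Section 3 states the main result and its consequences. Section 4 contains the proof, and Section 5 concludes.

## 2. PROBLEM FORMULATION

Fix a constant $C_0\ge1$. The rows $d_i\in\mathbb R^p$ of $\mathbf D$ are independent standard Gaussian vectors. The columns $a_j$ of $\mathbf A$ are independent. Each has a uniformly random support $S_j$ of size $k$, on which $a_{lj}=\xi_{lj}/\sqrt k$. The $\xi_{lj}$ are iid copies of a symmetric, unit-variance variable $\xi$ with density at most $C_0$ and $1/C_0\le|\xi|\le C_0$. We observe
$$Z_{ij}=\mathbf 1_{\{W_{ij}\le X_{ij}\}},\qquad X_{ij}=d_i\cdot a_j,$$
where the $W_{ij}$ are iid with law $\mu$ and cdf $F$. The matrices $\mathbf D,\mathbf A,\mathbf W$ are independent, and the laws of $\xi$ and $W$ are known.

For an independent copy $W'$ of $W$, define
$$Q(h)=\Pr(|W-W'|\le h),\qquad \varepsilon=\min\{h>0:\ hQ(h)\ge\rho\}.$$
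If $Q(h)\asymp h^\beta$ for $h\le1$, then $\beta$ is the *correlation dimension* of the noise [18]. We use two conditions.

**(N1)** $W$ is symmetric, and for all $h>0$,
$$Q(h)\le C_0\Pr\big(|W-W'|\le h,\ 1/C_0\le|W|\le C_0\big).$$

**(N2)** $F(x)(1-F(x))\ge e^{-C_0|x|}/C_0$ for all $x$.

Condition (N1) says that near-coincidences are not confined to the origin or the tails. It excludes $W\equiv0$, for which rescaling a row changes no bit. Condition (N2) is used only in a lower bound.

## 3. MAIN RESULT

Write $L=\log(mn)$ and
$$\eta=\max\Big\{k^{-1/2},\ (k^3/p)^{1/2},\ (k\rho)^{1/2}\Big\}.$$
Let $\mathcal R=\inf_{\widehat{\mathbf X}}\mathbb E\|\widehat{\mathbf X}-\mathbf X\|_F^2/mn$, where the infimum is over all estimators. Running time counts arithmetic operations and evaluations of scalar functions determined by the known laws.

**Theorem 3.1.** *There is an absolute constant $C_1$ for which the following holds whenever $\eta\le L^{-C_1}$ and $mn$ is sufficiently large in terms of $C_0$.*

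*(a) Under (N1), a polynomial-time estimator satisfies*
$$\max_{i,j}|\widehat X_{ij}-X_{ij}|\le L^{C_1}\varepsilon$$
*with probability at least $1-(mn)^{-10}$.*

*(b) For every noise distribution, $\mathcal R\ge c\rho^2$. Under (N2), $\mathcal R\ge c\min\{\varepsilon,1\}^2$. Here $c>0$ depends only on $C_0$.*

The answer to our question is a corollary.

**Corollary 3.1.** *Fix the noise distribution. In the regime of Theorem 3.1, the following hold up to powers of $L$.*

*(i) If $W$ is symmetric and has a point mass at a nonzero value, then $\mathcal R\asymp\rho^2$. No noise distribution gives a smaller order.*

*(ii) If (N1) and (N2) hold and $Q(h)\asymp h^\beta$ for $h\le1$, then $\mathcal R\asymp\rho^{2/(1+\beta)}$.*

*(iii) Every $\beta\in(0,1]$ occurs in (ii) for a zero-mean noise whose density is bounded below on compact sets.*

By (iii), rates arbitrarily close to $\rho^2$ arise even for noise meeting the stated hypotheses of [1]. The densities responsible are unbounded, so there is no conflict with [3].

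Up to logarithms, the regime is $1\ll k\ll\min\{p^{1/3},m^{1/2},n/p\}$. It includes highly overcomplete problems, such as $p=m^2$, $n=m^3$, $k=m^{1/4}$. Some assumption on the factors is necessary, since $\pm1$ noise cannot distinguish matrices whose entries all lie in $(-1,1)$.

*Proof of Corollary 3.1.* Clipping the estimate in Theorem 3.1(a) to $[-L,L]$ gives $\mathcal R\le2L^{2C_1}\varepsilon^2$, because the $X_{ij}$ are sub-Gaussian and $\varepsilon\ge\rho\ge1/m$. In case (i), (N1) holds for large $C_0$ and $Q\asymp1$, so $\varepsilon\asymp\rho$. In case (ii), $\varepsilon\asymp\rho^{1/(1+\beta)}$. Theorem 3.1(b) supplies both lower bounds.

For (iii), logistic noise gives $\beta=1$. For $\beta<1$, take the density proportional to $\big||x|-1\big|^{\beta/2-1}e^{-|x|}$, which satisfies (N2). Near $\pm1$, the $s$th interval of length $h$ from the singularity has mass of order $h^{\beta/2}s^{\beta/2-1}$. The squares of these masses sum to order $h^\beta$, and the rest of the line contributes $O(h)$. Hence $Q(h)\asymp h^\beta$ and (N1) holds. □

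## 4. USEFUL LEMMATA AND PROOF OF THEOREM 3.1

We first fix conventions. Constants $c,C$ depend only on $C_0$. We write $U\lesssim V$, or $U=\tilde O(V)$, if $|U|\le L^{A}V$ for an absolute constant $A$ and all large $mn$. Put $K=L^{C_1/9}$, so that $\eta\le K^{-9}$. None of the exponents $A$ below depends on $C_1$, so we may choose $C_1$ to make each factor $L^A$ at most $K^{1/8}$.

A quantity is *negligible* if it is $O((mn)^{-B})$ for every $B$, uniformly in the parameters. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is negligible. By Markov's inequality, its conditional failure probability given any variables is then negligible w.o.p. All integrands in the upper bound have polynomially bounded second moments, so negligible events may be dropped from expectations.

Let $\pi_s=\mu[sh,(s+1)h)$. Then $\sum\pi_s^2\le Q(h)$, and $Q(rh)\le(2r+3)\sum\pi_s^2$ for $r\ge1$. Therefore
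$$Q(rh)\le5rQ(h),\qquad \int\mu[x-rh,x+rh]^2dx\le Cr^2hQ(h).\tag{1}$$
Condition (N1) implies $\Pr(|W|\le C_0)\ge1/C_0$. With (1), this gives $Q(h)\ge ch$ for $h\le1$, and so $\rho\le\varepsilon\le C\sqrt\rho$.

We write $\gamma_\sigma$ for the $N(0,\sigma^2)$ density, $\gamma=\gamma_1$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\circ$ for the entrywise product. Row errors are measured in the norm
$$\|e\|_*=\max\{\|e\|/\sqrt p,\ \|e\|_\infty/\sqrt k\}\le\|e\|_\infty .$$
In this norm, the operator $yy'^{\top}/p$ has norm at most $\|y\|_*\|y'\|_*$. If $\|e\|_*\le\delta$ and $a$ is an independent column with support $S$, then w.o.p.
$$\|e_S\|\lesssim\sqrt k\,\delta,\qquad |e\cdot a|\lesssim\delta .\tag{2}$$
The first bound is Bernstein's inequality for sampling without replacement. The second follows from Hoeffding's inequality given $S$.

### 4.1. Lemmata

Lemmata 4.1–4.6 assume (N1). The first adapts [13] to 1-bit data.

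**Lemma 4.1.** *W.o.p., the matrix $\operatorname{sign}(\mathbf A)\in\{0,\pm1\}^{p\times n}$ can be recovered in polynomial time, up to a signed permutation of its rows.*

*Proof.* For $j\ne j'$, consider $m^{-1}\sum_i(Z_{ij}-\frac12)(Z_{ij'}-\frac12)$. The derivative of a bivariate Gaussian orthant probability with respect to the covariance is the density at the corner [19]. Given $\mathbf A$, the mean of our statistic is therefore
$$\int_0^{a_j\cdot a_{j'}}\mathbb E\,\phi_s(W,W')\,ds,$$
where $\phi_s$ is the centered Gaussian density with variances $\|a_j\|^2,\|a_{j'}\|^2$ and covariance $s$. This mean vanishes for disjoint supports. If $S_j\cap S_{j'}=\{l\}$, it has the sign of $a_{lj}a_{lj'}$ and magnitude at least $c/k$.

The fluctuation is $\tilde O(m^{-1/2})=\tilde O(\eta/k)$ w.o.p. Thresholding at $c/2k$ thus gives labels $s_{jj'}\in\{0,\pm1\}$ that equal $\operatorname{sign}(a_j\cdot a_{j'})$ whenever the supports share at most one atom. Set $s_{jj}=0$.

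Let $\nu=nk/p\ge L^2$ and $\mathcal C_l=\{j:l\in S_j\}$. Call a column *exceptional* for $(j,j',l)$ if it is $j$ or $j'$, or if its support meets $S_j\cup S_{j'}\cup\{l\}$ at least twice. The latter has probability at most $Ck^4/p^2\le C\eta^2k/p$. By Chernoff's bound, w.o.p. all $|\mathcal C_l|$ lie in $[0.99\nu,1.01\nu]$ and every triple has at most $0.01\nu$ exceptional columns.

For a pair with $s_{jj'}\ne0$, let $V=\{j'':s_{jj''}s_{j'j''}\ne0\}$. If the pair shares two or more atoms, then $|V|\ge1.9\nu$. If it shares only $l$, then $V$ and $\mathcal C_l$ differ only in exceptional columns. Keep the pairs with $|V|\le1.5\nu$.

For such a pair and any column $j^*$, all but $0.02\nu$ of the $j''\in V$ satisfy
$$s_{jj''}s_{j''j^*}=\operatorname{sign}(a_{lj})\operatorname{sign}(a_{lj^*}).$$
A majority vote therefore recovers row $l$ up to sign. Pairing any $j\in\mathcal C_l$ with a member of $\mathcal C_l$ that is not exceptional for $(j,j,l)$ shows that every $l$ arises and that the sets $\mathcal C_l$ are distinct. Removing duplicates completes the recovery. □

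The next lemma constructs a score at bandwidth $h$. It requires no smoothness of $F$.

**Lemma 4.2.** *For $0<h\le c$, there are a function $\psi_h(z,t)$, affine in $z$ and smooth in $t$, and a function $0\le q\le1/(hQ(h))$ with $\int q\le C$, having the following properties. Put $v(x)=\psi_h(F(x),x)$ and $w(x)=-\partial_t\psi_h(F(x),x)$. For $|\Delta|\le h$ and $z\in\{0,1\}$,*
$$\psi_h(F(x),x+\Delta)=v(x)-w(x)\Delta+O\big(q(x)\Delta^2/h\big),\tag{3}$$
$$|\psi_h(z,t)|\le C/Q(h),\qquad \psi_h(z,x+\Delta)^2\le Chq(x)/Q(h).\tag{4}$$
*Moreover, $|v|\le Chq$, $|w|\le Cq$, $w$ is even almost everywhere, and*
$$\Big|\int v\varphi\Big|\le Ch^2\operatorname{Lip}(\varphi),\qquad \omega_s:=\int x^s\gamma(x)w(x)\,dx\in[c,C]\quad(s=0,2).\tag{5}$$

*Proof.* Let $\kappa$ be a smooth even density supported in $[-2,2]$ and positive on $[-1,1]$. Set $\kappa_h=h^{-1}\kappa(\cdot/h)$ and $G=F*\kappa_h$. Let $0\le\chi\le1$ be a smooth even cutoff, equal to one on $1/C_0\le|x|\le C_0$ and supported in $1/(2C_0)\le|x|\le2C_0$. By (N1),
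$$J:=\int\chi G'\,d\mu=\mathbb E[\chi(W)\kappa_h(W-W')]\ge cQ(h)/h.$$
Define
$$u=\chi G'/J,\qquad \zeta=u\,(F-G),\qquad \psi_h(z,t)=u(t)(z-G(t))-(\zeta*\kappa_h)(t).$$

Let $M(x)=\mu[x-5h,x+5h]$ and $q=M^2/(hQ(h))$. Then $\int q\le C$ by (1). For $y,t$ within $3h$ of $x$ and $s=0,1,2$,
$$|\partial_t^s(F(y)-G(t))|\le CM(x)h^{-s},\qquad |u^{(s)}(t)|\le CM(x)h^{-s}/Q(h).$$
Hence $|\zeta(t)|\le Chq(x)$ on this range, and $|\partial_t^s\psi_h(F(x),t)|\le Ch^{1-s}q(x)$ for $|t-x|\le h$. This gives (3) and the bounds on $v$ and $w$. Similarly $|\psi_h(z,t)|\le CM(x)/Q(h)$ for $|t-x|\le h$, which gives (4).

By symmetry, $u$ is even and $F-G$ is odd almost everywhere, so $w$ is even almost everywhere. Since $v=\zeta-\zeta*\kappa_h$ and $\int|\zeta|\le Ch$, the first part of (5) follows. Finally, $w=u\mu-v'$ in the sense of distributions, so
$$\omega_s=\int x^s\gamma\,u\,d\mu+O(h).$$
The measure $u\mu$ is a probability measure on the support of $\chi$, which proves the second part. □

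In the next two lemmata, $(a,b)$ is any random pair in which $a$ is distributed as a column of $\mathbf A$, $b$ is supported on the support $S$ of $a$, and $\|b\|\le\tau$. The vector $d$ is an independent standard Gaussian, and $x=d\cdot a$.

**Lemma 4.3.** *Let $T\subset[p]$ have one or two elements. Suppose that $\varphi=\varphi(a,b,d_S)$ satisfies $|\varphi|\le y(x)$, where $\|y\|_\infty$ is at most polynomial in $mn$ and $\min\{\|y\|_1,\|y\|_\infty\}\le C$. Then $|\mathbb E[\varphi\mid d_T,T\subset S]|\le C$, and w.o.p.*
$$\mathbb E[\varphi\mid d,\,T\subset S]=\mathbb E[\varphi\mid d_T,\,T\subset S]+\tilde O(\eta/k).$$

*Proof.* Given $a$ and $d_T$, the variable $x$ is Gaussian with variance at least $c$. This proves the first claim.

A linear combination, with a unit coefficient vector, of independent variables with densities at most $C_0$ has density at most $\sqrt2C_0$ [20]. Consequently
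$$\varphi_S=\mathbb E[\varphi\mid d,S]\,\mathbf 1\{\|d_{S\setminus T}\|^2\ge k/4\}$$
is a function of $d_S$ bounded by $C$. The indicator fails with probability at most $e^{-ck}$, so its effect is negligible.

Order $[p]\setminus T$ at random, and cut from it at least $p/2k$ disjoint consecutive blocks $B$ of size $k-|T|$. The average of $\varphi_S$ over all $S\supset T$ equals the expectation, over the ordering, of the average of the $\varphi_{T\cup B}$. Given $d_T$ and the ordering, these terms are independent. By Hoeffding's lemma and Jensen's inequality, the full average is conditionally sub-Gaussian with variance proxy $Ck/p\le C\eta^2/k^2$. □

We now compute the mean response of a row to errors in the columns. Equation (8) is the key fact: an *arbitrary* column error acts, to leading order, as a fixed rescaling of the atoms.

**Lemma 4.4.** *Let $\varepsilon\le h\le c$, write $\mathbb E_d=\mathbb E[\,\cdot\mid d]$, and put $H(y)=\omega_0\mathbf I+(\omega_2-\omega_0)yy^\top$. There is a nonrandom $\lambda\in\mathbb R^p$ with $\|\lambda\|_*\le C\tau$ such that w.o.p., in $\|\cdot\|_*$ or the induced operator norm,*
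$$p\,\mathbb E_d[v(x)a]=\tilde O(h^2+\eta h),\tag{6}$$
$$p\,\mathbb E_d[w(x)aa^\top]=H(d/\sqrt p)+\tilde O(\eta),\tag{7}$$
$$p\,\mathbb E_d[w(x)(d\cdot b)a]=\lambda\circ d+\tilde O(\eta\tau).\tag{8}$$
*Also, w.o.p., $\mathbb E_d[q(x)\mid l\in S]\le C$ for all $l$, and simultaneously for all $\varphi$ with $|\varphi|\le q(x)$,*
$$\|p\,\mathbb E_d[\varphi a]\|_*\lesssim1,\qquad \|p\,\mathbb E_d[\varphi b]\|_*\lesssim\sqrt k\,\tau.\tag{9}$$

*Proof.* We may assume $\|d\|_\infty\le L$. Lemma 4.3 lets us average over the coordinates of $d$ outside $T$. This turns $y(x)$ into $\Phi_y(a_T\cdot d_T)$, where $\Phi_y=y*\gamma_\sigma$ and $\sigma=\|a_{S\setminus T}\|$. Here $\sigma\in[c,C]$ is independent of $\xi_T$, and $\mathbb E|\sigma-1|\le C\eta$. The function $\Phi_y$ and its first three derivatives are $O(\|y\|_1)$. In the expectations below, $d_T$ is held fixed.

Coordinate $l$ of (6) equals
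$$\sqrt k\,\mathbb E[\xi\,\Phi_v(\xi d_l/\sqrt k)]+\tilde O(\eta h).$$
Since $\mathbb E\xi=0$ and $|\Phi_v'|\le Ch^2$ by (5), we obtain (6).

A diagonal entry of (7) equals $\mathbb E[\xi^2\Phi_w(\xi d_l/\sqrt k)]+\tilde O(\eta)=\omega_0+\tilde O(\eta)$. By Taylor expansion, an off-diagonal entry equals
$$\frac{k-1}{p-1}\Big(\mathbb E\Big[\xi\xi'\,\Phi_w\Big(\frac{\xi d_l+\xi'd_{l'}}{\sqrt k}\Big)\Big]+\tilde O(\eta/k)\Big)=\frac{d_ld_{l'}\,\mathbb E\Phi_w''(0)+\tilde O(\eta)}p,$$
and $\mathbb E\Phi_w''(0)=\omega_2-\omega_0+O(\eta)$. The error matrix is thus symmetric with absolute row sums $\tilde O(\eta)$. This bounds its $\ell_2$ and $\ell_\infty$ operator norms, proving (7). The same calculation gives $\|p\,\mathbb E_d[q(x)aa^\top]\|\lesssim1$.

Coordinate $l$ of (8) is $\sqrt k\,\mathbb E_d[\xi_lw(x)(d\cdot b)\mid l\in S]$. Since $|d\cdot b|\le L\tau$ w.o.p., Lemma 4.3 applies after truncation and contributes an error $\tilde O(\eta\tau)$. Put $a'=a_{S\setminus\{l\}}$, extended by zero. For fixed $(a,b,d_l)$, Gaussian integration by parts shows that the average of $w(x)(d\cdot b)$ is
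$$b_ld_l\Phi_w(a_ld_l)+(a'\cdot b)\Phi_w'(a_ld_l).$$
Because $\Phi_w$ is even, this equals
$$d_l\big[b_l\Phi_w(0)+(a'\cdot b)a_l\Phi_w''(0)\big]+\tilde O(\tau/k).$$
So (8) holds with
$$\lambda_l=\sqrt k\,\mathbb E\big[\xi_l\big(b_l\Phi_w(0)+(a'\cdot b)a_l\Phi_w''(0)\big)\,\big|\,l\in S\big].$$
We have $|\lambda_l|\le C(p\,\mathbb Eb_l^2)^{1/2}+C\tau$. Since $p\,\mathbb Eb_l^2\le k\tau^2$ and $\sum_l\mathbb Eb_l^2\le\tau^2$, it follows that $\|\lambda\|_*\le C\tau$.

Lemma 4.3 gives $\mathbb E_d[q\mid l\in S]\le C$, and hence $\mathbb E_dq\le C$. The coordinates of the two vectors in (9) are therefore at most $C\sqrt k$ and $Ck\tau$, respectively. For their Euclidean norms, the Cauchy–Schwarz inequality gives, for every unit vector $y$,
$$p\,\mathbb E_d[q\,|y\cdot a|]\le p\,(\mathbb E_dq)^{1/2}\big(\mathbb E_d[q\,(y\cdot a)^2]\big)^{1/2}\lesssim\sqrt p,$$
and
$$\sum_l\big(p\,\mathbb E_d[q|b_l|]\big)^2\le p^2\sum_l\mathbb E_d[q\mathbf 1_{\{l\in S\}}]\,\mathbb E_d[qb_l^2]\le Cpk\tau^2 .$$
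This proves (9). □

The signs of the coefficients already give a rough estimate of a row.

**Lemma 4.5.** *From the sign patterns of a batch $B$ of at least $n/L^4$ independent columns, and their bits $Z_j$ in an independent row $d$, one can compute $\tilde d$ with $\|\tilde d-d\|_\infty\lesssim\eta/\sqrt k$ w.o.p.*

*Proof.* Let $\sigma$ be as above with $|T|=1$, and put $c_*=\mathbb E|\xi|\cdot\mathbb E\gamma_\sigma(W)\ge c$. Take
$$\tilde d_l=\frac{p}{c_*\sqrt k\,|B|}\sum_{j\in B}\operatorname{sign}(a_{lj})\,(Z_j-\tfrac12).$$
The function $\Phi=(F-\frac12)*\gamma_\sigma$ is odd, has a bounded third derivative, and satisfies $\Phi'(0)=\int\gamma_\sigma\,d\mu$. By Lemma 4.3,
$$c_*\,\mathbb E_d\tilde d_l=\sqrt k\,\mathbb E[\operatorname{sign}(\xi)\Phi(\xi d_l/\sqrt k)]+\tilde O(\eta/\sqrt k)=c_*d_l+\tilde O(\eta/\sqrt k).$$
Bernstein's inequality bounds the fluctuation by $\tilde O(\sqrt{p/n})=\tilde O(\eta/\sqrt k)$. □

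The following lemma is the contraction step. The matrix $\Gamma$ records the scaling of the atoms and is not known to the algorithm.

**Lemma 4.6.** *Let $\Gamma$ be a fixed diagonal matrix with $\|\Gamma-\mathbf I\|\le K^{-4}$, and let $\tau$ be a known number with $K^3\varepsilon\le\tau\le K^{-4}/\sqrt k$.*

*(R) Suppose we have at least $n/L^2$ estimates $\hat a_j=\Gamma^{-1}(a_j+b_j)$, where the $(a_j,b_j)$ are iid pairs as above. From their bits in an independent row $d$, one can compute $\hat d$ such that w.o.p.*
$$\|\Gamma^{-1}\hat d-(d-\theta\circ d)\|_*\lesssim\tau/\sqrt K .$$
*Here $\theta$ is nonrandom and $\|\theta\|_*\le C\tau$.*

*(C) Suppose we have at least $m/L^2$ estimates $\hat d_i=\Gamma(d_i+e_i)$, where the $(d_i,e_i)$ are iid, $d_i$ is standard Gaussian, and $\|e_i\|_*\le\tau$. From their bits in an independent column $a$ with known support $S$, one can compute $\hat a$ supported on $S$ such that $\|\Gamma\hat a-a\|\lesssim\tau$ w.o.p.*

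*Proof.* Both procedures pass through the levels $\delta=K^{-3},K^{-3}/2,\dots$, ending with the last one that is at least $\sqrt K\tau$. There are $O(L)$ levels. We split the data evenly, so that the initialization and each level have a fresh batch $B$.

At level $\delta$ we use $h=K\delta$. Since $\rho/Q(h)\le\varepsilon\le\delta/K^3$,
$$h^2+\eta h+\sqrt k\,\tau h+\sqrt{\rho h/Q(h)}+\rho/Q(h)\le5\delta/K.\tag{10}$$
Put $P(y)=\omega_0^{-1}\mathbf I+(\omega_2^{-1}-\omega_0^{-1})yy^\top$. Direct multiplication gives
$$P(y)H(y)=\mathbf I+O\big(|\|y\|^2-1|\big)\,yy^\top.\tag{11}$$

*Rows.* Each $\hat a_j$ has the same sign pattern as $a_j$, so we may initialize by Lemma 4.5. Write the current estimate as $\tilde d=\Gamma(d+e)$. Initially $\|e\|_*\le K^{-3}$ w.o.p. At level $\delta$, assume $\|e\|_*\le\delta$ and update
$$\tilde d\leftarrow\tilde d+P(\tilde d/\sqrt p)\,\frac p{|B|}\sum_{j\in B}\psi_h(Z_j,\tilde d\cdot\hat a_j)\,\hat a_j .$$
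The new error is $e^+=e+\Gamma^{-1}P(\tilde d/\sqrt p)\Gamma^{-1}g$, where
$$g=\frac p{|B|}\sum_{j\in B}\psi_h(Z_j,d\cdot a_j+\Delta_j)(a_j+b_j),\qquad \Delta_j=e\cdot a_j+d\cdot b_j+e\cdot b_j .$$

Condition on $d$ and $e$, which are independent of the batch. By (2), w.o.p. $|e\cdot b_j|\lesssim\sqrt k\,\tau\delta$ and $|\Delta_j|\lesssim\delta$. In particular $|\Delta_j|\le h$. By (3), averaging $\psi_h$ over the noise gives
$$v(x)-w(x)(e\cdot a+d\cdot b)+\tilde O\big(q(x)\delta/K\big),$$
and this quantity is at most $Chq(x)$ in magnitude. We apply (6)–(9) to its product with $a$, and (9) to its product with $b$. By (10), the conditional mean of $g$ is
$$-H(d/\sqrt p)\,e-\lambda\circ d+\tilde O(\delta/K).$$

By (4), each coordinate of $p\,\psi_h\cdot(a+b)$ is at most $Cp/Q(h)$ in magnitude and has second moment at most $Cph/Q(h)$. Bernstein's inequality and (10) show that w.o.p. every coordinate of $g$ is within $\tilde O(\delta/K)$ of its mean.

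The operator $\Gamma^{-1}P(\tilde d/\sqrt p)\Gamma^{-1}$ differs from $P(d/\sqrt p)$ by $\tilde O(K^{-3})$, and $\|g\|_*\lesssim\delta$. Moreover, w.o.p. $\|d\|^2/p=1+\tilde O(p^{-1/2})$ and $p^{-1}\sum_l\lambda_ld_l^2=\bar\lambda+\tilde O(\tau/\sqrt p)$, where $\bar\lambda=p^{-1}\sum_l\lambda_l$. Using (11), we obtain
$$e^+=-\theta\circ d+\tilde O(\delta/K),\qquad \theta_l=\omega_0^{-1}\lambda_l+(\omega_2^{-1}-\omega_0^{-1})\bar\lambda .$$
Thus $\|e^+\|_*\lesssim\delta/\sqrt K$, so $\|e^+\|_*\le\delta/2$ and the induction continues. At the last level $\delta<2\sqrt K\tau$, which proves (R).

*Columns.* We work on the coordinates in $S$. W.o.p. $\|a\|=1+\tilde O(\eta)$. Gaussian integration by parts gives $\mathbb E[(Z-\frac12)d_S\mid a]=a\int\gamma_{\|a\|}d\mu$. We start from
$$\tilde a=\frac1{|B|\,\mathbb E\gamma(W)}\sum_{i\in B}(Z_i-\tfrac12)(\hat d_i)_S .$$
Writing $\tilde a=\Gamma^{-1}(a+b)$, we have $\|b\|\lesssim K^{-4}+\eta+\sqrt k\,\tau+\sqrt{k/m}$ w.o.p., so $\|b\|\le K^{-3}$. At level $\delta$, assume $\|b\|\le\delta$ and update
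$$\tilde a\leftarrow\tilde a+P(\tilde a)\,\frac1{|B|}\sum_{i\in B}\psi_h(Z_i,\hat d_i\cdot\tilde a)\,(\hat d_i)_S .$$
Then $b^+=b+\Gamma P(\tilde a)\Gamma g$, where $g$ is the batch average of $\psi_h(Z,x+\Delta)(d+e)_S$ and $\Delta=d\cdot b+e\cdot a+e\cdot b$.

Condition on $a$ and $b$. W.o.p. $|e\cdot a|\lesssim\tau$, $\|e_S\|\lesssim\sqrt k\,\tau$ and $|\Delta|\lesssim\delta$. Decompose $d_S$ into $xa/\|a\|^2$ and an independent Gaussian component. With (5), this gives
$$\|\mathbb E[v(x)d_S]\|\le Ch^2,\qquad \mathbb E[w(x)d_Sd_S^\top]=H(a)+\tilde O(\eta),$$
and $\|\mathbb E[\varphi\,d_S]\|\le C$ whenever $|\varphi|\le q(x)$.

By (3) and (10), the mean of $g$ is $-H(a)b+\tilde O(\tau+\delta/K)$. By (4), (10) and Bernstein's inequality in each of the $k$ coordinates, its fluctuation has norm $\tilde O(\delta/K)$. Since $\Gamma P(\tilde a)\Gamma=P(a)+O(K^{-3})$, equation (11) yields $\|b^+\|\lesssim\tau+\delta/K$. Hence $\|b^+\|\le\delta/2$ at every level, and $\|b^+\|\lesssim\tau$ at the last. □

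Our last lemma limits the information in one bit when the entry is already known to accuracy $\delta$.

**Lemma 4.7.** *Let $\delta\le1$ and $Z=\mathbf 1_{\{W\le x\}}$, with $W$ independent of $(x,U)$. Let $x_0$ be a function of $U$ with density at most $Ce^{-ct^2}$ at $t$. Suppose that, outside an event of probability at most $\rho$ determined by $U$,*
$$\Pr(|x-x_0|\ge r\delta\mid U)\le2e^{-cr^2}\quad\text{for all }r\ge0.$$
*Then $I(x;Z\mid U)\le C(\delta+\rho)$. Under (N2), $I(x;Z\mid U)\le C(\delta Q(\delta)+\rho)$.*

*Proof.* The excluded event contributes at most $\rho$. The information is at most $I(x;Z\mid U,W)$, and hence at most the entropy of $Z$ given $(U,W)$. Given these variables, $Z$ differs from $\mathbf 1_{\{W\le x_0\}}$ with probability at most $2e^{-c(x_0-W)^2/\delta^2}$. The binary entropy of $t$ is at most $2\sqrt t$, so integrating over $x_0$ proves the first bound.

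For the second, put $\bar F=\mathbb E[F(x)\mid U]$. Bounding the KL divergence by the $\chi^2$ divergence shows that the information at a given $U$ is at most $\operatorname{var}(F(x)\mid U)/(\bar F(1-\bar F))$. By concavity and (N2), the denominator is at least $ce^{-C_0|x_0|}$. The numerator is at most
$$\sum_{r\ge1}2e^{-c(r-1)^2}\mu[x_0-r\delta,x_0+r\delta]^2 .$$
Integrating over $x_0$ and applying (1) completes the proof. □

### 4.2. Proof of Main Result

*Upper bound.* The procedures above are equivariant under signed permutations of the atoms. By Lemma 4.1, their final output agrees w.o.p. with the output obtained from the true $\operatorname{sign}(\mathbf A)$. We analyze the latter.

Set $\alpha_t=2^{-t}K^4\eta/\sqrt k$. Since $\varepsilon\le C\sqrt\rho\le C\eta/\sqrt k$, we have $\alpha_0\ge K^3\varepsilon$. Let $t^*=O(L)$ be the last index with $\alpha_t\ge K^3\varepsilon$. Reserve half of the rows, $\mathcal I'$, and half of the columns, $\mathcal J'$. Split the others evenly into blocks $\mathcal I_0,\dots,\mathcal I_{t^*}$ and $\mathcal J_{-1},\dots,\mathcal J_{t^*}$. We estimate each block from its predecessor in the chain
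$$\mathcal J_{-1}\to\mathcal I_0\to\mathcal J_0\to\mathcal I_1\to\cdots\to\mathcal I_{t^*}\to\mathcal J_{t^*}.$$

We claim that there are diagonal matrices $\Gamma_t$ with $\|\Gamma_t-\mathbf I\|\le K^{-4}$ such that w.o.p.
$$\|\Gamma_t^{-1}\hat d_i-d_i\|_*\le\alpha_t\quad(i\in\mathcal I_t),\qquad \|\Gamma_t\hat a_j-a_j\|\le K^{1/4}\alpha_t\quad(j\in\mathcal J_t).\tag{12}$$

We first check the independence required by Lemma 4.6. Each stage uses new vectors and new noise, and treats the vectors in its block separately. Conditionally on the earlier stages, the pairs (vector, estimate) in that block are therefore iid, and the vectors have their original law. For the analysis, replace any estimate violating (12) by $\Gamma_td_i$ or $\Gamma_t^{-1}a_j$. The matrix $\Gamma_t$ defined below depends only on earlier stages, so this replacement preserves the conditional iid property. The lemma then applies conditionally, and the failure probabilities of the stages add.

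Lemma 4.5 gives the row bound for $t=0$, with $\Gamma_0=\mathbf I$. Given the row bound at stage $t$, Lemma 4.6(C) with $\tau=\alpha_t$ gives the column bound. Next apply Lemma 4.6(R) with $\tau=K^{1/4}\alpha_t$, and set $\Gamma_{t+1}=\Gamma_t(\mathbf I-\operatorname{diag}\theta)$. The remaining row error is $\tilde O(K^{-1/4}\alpha_t)$, which is at most $\alpha_{t+1}$.

These values of $\tau$ are admissible because $\sqrt kK^{1/4}\alpha_0\le K^{-19/4}$. For the same reason,
$$\|\Gamma_{t+1}-\mathbf I\|\le C\sum_{s\le t}\sqrt k\,K^{1/4}\alpha_s\le K^{-4}.$$
This proves (12).

Finally, estimate the columns $\mathcal J'$ from $\mathcal I_{t^*}$, and the rows $\mathcal I'$ from $\mathcal J_{t^*}$. Put $\Gamma=\Gamma_{t^*}$ and $\tau=K^{1/4}\alpha_{t^*}\le2K^{13/4}\varepsilon$. By Lemma 4.6, w.o.p. $\hat d_i=\Gamma(d_i+e_i)$ and $\hat a_j=\Gamma^{-1}(a_j+b_j)$ with $\|e_i\|_*,\|b_j\|\lesssim\tau$.

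For $(i,j)\in\mathcal I'\times\mathcal J'$, the error $e_i$ is independent of $a_j$, and $b_j$ is independent of $d_i$. Hence, by (2) and the Gaussian tail bound, w.o.p.
$$|\hat d_i\cdot\hat a_j-X_{ij}|\le|e_i\cdot a_j|+|d_i\cdot b_j|+|e_i\cdot b_j|\lesssim\tau .$$
This is at most $K^4\varepsilon\le L^{C_1}\varepsilon$. Four runs, one for each choice of reserved halves, cover all entries. Every step takes polynomial time, which proves (a).

*Lower bound.* Take $\delta=\rho$ for the first claim, and $\delta=\min\{\varepsilon,1\}/(2C_0)$ for the second. In either case Lemma 4.7 will bound the information in each bit by $C\rho$. We use the maximum entropy inequality: if $y\in\mathbb R^r$ has conditional differential entropy at least $r(\log\delta-C)$ given the data, then every estimator has $\mathbb E\|\hat y-y\|^2\ge cr\delta^2$.

Suppose first that $p/n\ge k/m$. Fix a row $d$, and reveal $U=(\mathbf A,d+\delta g')$, where $g'$ is an independent standard Gaussian vector. Given $U$, the row is Gaussian with covariance $\delta^2\mathbf I/(1+\delta^2)$. Lemma 4.7 applies to each of its entries, with $x_0=\mathbb E[d\mid U]\cdot a_j$. Its bits are independent given $(d,U)$, and the other rows are uninformative given $\mathbf A$. Thus
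$$I(d;\mathbf Z\mid U)\le Cn\rho\le Cp.$$

Since $\|a_j\|\le C_0$ and $n/p\ge L^2$, the matrix Chernoff inequality [21] shows that $\mathbf{AA}^\top\succeq(n/2p)\mathbf I$ with probability at least $1-pe^{-cn/p}\ge1/2$. Conditioning on this event at most doubles the information. On it, every estimator of $d$ therefore has mean squared error at least $cp\delta^2$. Projecting onto the row space of $\mathbf A$ shows that every estimator of the row $\mathbf A^\top d$ has mean squared error at least $cn\delta^2$.

Suppose instead that $k/m>p/n$. Fix a column $a$, and let $U$ consist of $\mathbf D$, the support $S$, and the integers $\lfloor\xi_l/\delta\rfloor$ for $l\in S$. Given $U$, the $\xi_l$ are independent and lie in intervals of length $\delta$. Each has conditional entropy at least $\log\delta-C$, because its density is bounded and it has only $O(1/\delta)$ possible intervals.

Take $x_0=d_i\cdot\mathbb E[a\mid U]$. By Hoeffding's inequality, Lemma 4.7 applies outside the event $\|(d_i)_S\|^2>4k$, whose probability is at most $e^{-ck}\le\rho$. Thus $I(\xi_S;\mathbf Z\mid U)\le Cm\rho\le Ck$. With probability at least $1/2$ we have $\mathbf D_S^\top\mathbf D_S\succeq(m/2)\mathbf I$. The preceding argument then bounds the mean squared error for the column $\mathbf D_S\xi_S/\sqrt k$ below by $cm\delta^2$.

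Summing over rows in the first case, or over columns in the second, gives $\mathcal R\ge c\delta^2$. This proves (b). □

## 5. CONCLUSIONS

For the random sparse dictionary models studied here, the parametric rate reflects the smoothness of the noise. Rougher noise gives faster rates, up to the square of the parametric rate, even though neither factor and no noise value is observed.

The gain is stable under small perturbations, since Theorem 3.1(a) is uniform over noise laws satisfying (N1). For example, if a $\pm1$ dither is added to Gaussian noise of standard deviation $\sigma\le1$, then $Q(h)\asymp\min\{1,h/\sigma\}$. The squared error is then at most $\rho(\rho+\sigma)$, up to logarithms.

We have not optimized the logarithmic factors, and our estimator uses the noise distribution. The example in Section 1 shows that $k=1$ admits an ambiguity beyond the rescaling of atoms. Whether the rate $\rho^2$ holds for a fixed $k\ge2$, or for $k$ beyond $p^{1/3}$, remains open.
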